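# A direct proof of the aggregation theorem for the intersection of two knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the binary solutions of two knapsack constraints, the first of which has nonnegative weights. Louveaux and Weismantel showed that if the second has weights in {−1, 0, 1}, then every valid inequality forbidding a set of items is already valid for one conic combination of the two. We prove this by writing down the multipliers, with no use of total unimodularity, polyhedral theory or the Farkas Lemma. The proof needs only that the second constraint has integer data and no weight below −1, and this bound cannot be lowered. Under the same condition it applies to incomplete set inequalities. We also shorten the verification of the lower bound of the same authors on the strength of those inequalities.

## 1 Introduction

Covers have been the basic tool for binary knapsack polyhedra since [1], [6] and [11]; see [7] for a survey. Less is known when two constraints act together. Martin and Weismantel [9] treat several constraints with nonnegative weights. Fernández and Jørnsten [3] intersect a ≤-constraint with a ≥-constraint. Glover and Sherali [5] derive cover type inequalities from a knapsack together with bounds on a linear form with coefficients 0 and ±1.

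Our starting point is Theorem 1 of Louveaux and Weismantel [8]. Suppose that the second constraint has weights 0 and ±1, and that no feasible solution contains a given set of items. The theorem says that a single conic combination of the constraints, a surrogate constraint in the sense of Glover [4], already excludes this set.

The proof in [8] has three steps. Total unimodularity shows that the linear relaxation of the second constraint is integral. A decomposition into vertices then shows that a certain linear system is infeasible. Finally, the Farkas Lemma supplies $n+3$ multipliers, two of which are shown to work. We know of no other published proof. (According to [8], this one improves on an earlier version, which we have not seen.)

We replace the three steps by one observation. If $k$ more items are needed to satisfy the second constraint, then the weight of the $k$-th lightest candidate is a suitable multiplier. Using a threshold weight as a multiplier is a classical device. It underlies the greedy solution of the continuous knapsack problem [2] and the linear formulation of the sum of the $k$ largest of a list of numbers [10]. Our contribution is to note that it proves the theorem directly.

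We work with items $N=\{1,\dots,n\}$ and integers $a_i,b_i$ for $i=0,\dots,n$. As in [8], we assume throughout that $a_i\ge 0$ for all $i\in N$. Let

$$X_1=\Big\{x\in\{0,1\}^n:\sum_{i\in N}a_ix_i\le a_0\Big\},\qquad X_2=\Big\{x\in\{0,1\}^n:\sum_{i\in N}b_ix_i\le b_0\Big\},$$

and $X=X_1\cap X_2$. For $u,v\ge0$, let

$$X(u,v)=\Big\{x\in\{0,1\}^n:\sum_{i\in N}(ua_i+vb_i)x_i\le ua_0+vb_0\Big\}.$$

We put $N_-=\{i\in N:b_i<0\}$ and write $w(S)=\sum_{i\in S}w_i$ for a vector $w$. A set $S\subseteq N$ is identified with its incidence vector $\chi^S$. The *weight* of item $i$, without further qualification, is $a_i$.

Section 2 contains the proof, which is self-contained, and shows where the theorem stops being true. Section 3 carries the result over to incomplete set inequalities. Section 4, which is independent of the proof in Section 2, treats the strength bound of [8].

## 2 Forbidden minors and conic combinations

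For $J\subseteq N$, the inequality

$$\sum_{j\in J}x_j\le |J|-1 \tag{1}$$

is valid for a set of binary points exactly when no superset of $J$ belongs to that set. We first look at an instance from [8].

**Example 1** Let $X$ be the set of binary solutions of

$$\begin{aligned}13x_1+11x_2+24x_3+19x_4+29x_5+33x_6+21x_7+18x_8&\le78,\\ x_1+x_2+x_3+x_4-x_5-x_6-x_7-x_8&\le0,\end{aligned}$$

and let $J=\{3,4\}$. By the second constraint, a solution containing $J$ needs two of the items $5,\dots,8$. The lightest two are 8 and 7, and $a(\{3,4,7,8\})=82>78$. So $x_3+x_4\le1$ is valid for $X$.

The lightest completion of $J$ also tells us how to combine the constraints. The next statement contains [8, Theorem 1], which is the case $b_i\in\{-1,0,1\}$ for all $i\in N$.

**Theorem 1** *Let (1) be valid for $X$, and suppose that $b_i\ge-1$ for all $i\in N\setminus J$. Then (1) is valid for $X(u,v)$, where $(u,v)$ is $(1,0)$, $(0,1)$, or $(1,a_i)$ for some $i\in N_-\setminus J$.*

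*Proof:* Let $M=N_-\setminus J$, so that $b_i=-1$ on $M$, and let $k=b(J)-b_0$.

If $k\le0$, then $J\in X_2$. Since $J\notin X$, we have $a(J)>a_0$, and no superset of $J$ lies in $X(1,0)$. If $k>|M|$, then every $S\supseteq J$ has $b(S)\ge b(J)-|M|>b_0$, and none lies in $X(0,1)$.

Otherwise let $T$ consist of $k$ lightest items of $M$, and let $\lambda$ be the largest weight in $T$. Then $b(J\cup T)=b_0$. Since $J\cup T\notin X$, this forces $a(J\cup T)>a_0$. The coefficients $c_i=a_i+\lambda b_i$ are nonpositive on $T$ and nonnegative on $M\setminus T$, by the choice of $\lambda$. They are also nonnegative outside $N_-$. Hence $J\cup T$ minimizes $c$ among the supersets of $J$, and every $S\supseteq J$ satisfies

$$c(S)\ \ge\ c(J\cup T)\ =\ a(J\cup T)+\lambda b_0\ >\ a_0+\lambda b_0 .$$

So no superset of $J$ lies in $X(1,\lambda)$. □

**Example 1 continued** Here $k=2$, $T=\{7,8\}$ and $\lambda=21$. The combined constraint is

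$$34x_1+32x_2+45x_3+40x_4+8x_5+12x_6+0x_7-3x_8\le78 .$$

With $x_3=x_4=1$, its left-hand side is at least $85-3=82$.

The multipliers in Theorem 1 come from a short list. If $b_i\ge-1$ for all $i\in N$, then at most $|N_-|+2$ fixed knapsacks account for all valid inequalities of the form (1).

Theorem 2 of [8] shows, by an instance with two variables, that some condition on $b$ is needed. The argument given there adapts to every vector $b$ with an entry below $-1$.

**Theorem 2** *Let $n\ge2$, and let $b\in\mathbb Z^n$ have an entry $b_h\le-2$. There exist $a\in\mathbb Z_+^n$, integers $a_0,b_0$ and a nonempty set $J$ such that (1) is valid for $X$ but for no $X(u,v)$ with $u,v\ge0$.*

*Proof:* Take $J=N\setminus\{h\}$ and $b_0=b(J)-1$. Let $a_h=2$, $a_i=0$ for $i\in J$, and $a_0=1$. The only supersets of $J$ are $J\notin X_2$ and $N\notin X_1$, so (1) is valid for $X$. In the constraint defining $X(u,v)$, the left-hand side minus the right-hand side equals $v-u$ at $J$. At $N$ it equals $u+v(1+b_h)\le u-v$. One of these two values is nonpositive, so $J$ or $N$ lies in $X(u,v)$. □

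For $n\ge2$, the vectors $b\in\mathbb Z^n$ for which aggregation succeeds for every choice of the remaining data are therefore exactly those with no entry below $-1$.

## 3 Aggregation for incomplete sets

In [8], a set $I$ is called *incomplete* if $a(I)\le a_0$ and $b(I)>b_0$. If $D\subseteq N_-\setminus I$ meets every feasible superset of $I$, then the *incomplete set inequality*

$$\sum_{i\in I}x_i-\sum_{j\in D}x_j\le|I|-1 \tag{2}$$

is valid for $X$. (The set $D$ is written $I^C$ in [8].) Theorem 1 applies to these inequalities as well.

**Proposition 1** *Let $I,D\subseteq N$ be disjoint, let (2) be valid for $X$, and suppose that $b_i\ge-1$ for all $i\notin I\cup D$. Then (2) is valid for $X(u,v)$ for some $u,v\ge0$.*

*Proof:* A set violates (2) exactly when it contains $I$ and avoids $D$. Delete the items of $D$ and apply Theorem 1 with $J=I$. □

**Example 1 continued** Take $I=\{2,4\}$ and $D=\{8\}$. With item 8 deleted, we get $T=\{5,7\}$ and $\lambda=29$. The combined constraint is

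$$42x_1+40x_2+53x_3+48x_4+0x_5+4x_6-8x_7-11x_8\le78 .$$

If $x_2=x_4=1$ and $x_8=0$, its left-hand side is at least 80. So this single knapsack implies $x_2+x_4-x_8\le1$.

## 4 Bounding the strength

Inequality (2) may be valid for a combination of the constraints and still cut deeply into the intersection of the two original convex hulls. Louveaux and Weismantel measure this by the *strength*

$$s(I,D)=\max\{x(I)-x(D):x\in\operatorname{conv}(X_1)\cap\operatorname{conv}(X_2)\}-(|I|-1).$$

They bound it from below in [8, Theorem 3], using the connected components of a bipartite graph. The proof below uses their two convex combinations. The only change is that we compare the two points instead of showing that they coincide, so that one inclusion of sets suffices. No bound on the $b_i$ is assumed.

**Theorem 3** *Let $I,D,F\subseteq N$ be pairwise disjoint and let $i_0\in I$. Suppose that $Y=I\cup F$ satisfies $Y\in X_2$ and $Y\setminus\{i_0\}\in X_1$. Let $A_1,\dots,A_p$, with $p\ge1$, and $B_1,\dots,B_q$ be subsets of $F$ such that*

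$$Y\setminus A_i\in X_1\ \text{ for all } i,\qquad Y\setminus(\{i_0\}\cup B_j)\in X_2\ \text{ for all } j .$$

*If the $A_i$ are pairwise disjoint and $\bigcup_iA_i\subseteq\bigcup_jB_j$, then $s(I,D)\ge p/(p+q)$.*

*Proof:* Write $y=\chi^Y$ and $e=\chi^{\{i_0\}}$. Define $z^1\in\operatorname{conv}(X_1)$ and $z^2\in\operatorname{conv}(X_2)$ by

$$(p+q)z^1=q(y-e)+\sum_i\big(y-\chi^{A_i}\big),\qquad (p+q)z^2=py+\sum_j\big(y-e-\chi^{B_j}\big).$$

Then $(p+q)(z^1-z^2)=\sum_j\chi^{B_j}-\sum_i\chi^{A_i}\ge0$. Since $a\ge0$, the set $X_1$ is closed under taking subsets, so $\operatorname{conv}(X_1)$ contains every nonnegative vector below one of its points. Hence $z^2$ lies in both convex hulls. Finally, $z^2(I)-z^2(D)=|I|-q/(p+q)$. □

To recover [8, Theorem 3], note that its hypotheses provide $F$ and $i_0$ as above. Here $i_0\in I$ is forced, since otherwise $Y$ would be a point of $X$ violating (2). The hypotheses also provide two partitions of one nonempty subset of $F$, whose blocks satisfy the displayed conditions on the $A_i$ and the $B_j$ respectively. The bipartite graph joins two blocks when they intersect, and the asserted bound is $p/(p+q)$ for each component with $p$ blocks of the first kind and $q$ of the second. Every item in a block of the first kind lies in an adjacent block of the second kind. So Theorem 3 applies to the blocks of each component and gives this bound.
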